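# Farthest-element and Tseng iterations are nearly optimal in polylogarithmic dimension on black-box Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two problems on a Hadamard manifold: finding a common zero of finitely many maximal monotone vector fields from their farthest resolvents with bounded steps, and finding a zero of a Lipschitz vector field that has a Minty solution. A solution is assumed to lie within distance one of the starting point. In hyperbolic space of dimension $n$, both problems can be solved to residual $\varepsilon$ with $O(n^2\log(1/\varepsilon))$ oracle calls. Suppose instead that the curvature is only known to lie in $[-1-\delta,-1+\delta]$, for an arbitrarily small fixed $\delta>0$, and that the geometry is accessed through an oracle. We prove that every randomized method then needs $\varepsilon^{-2+\eta}$ calls, for any fixed $\eta>0$, already in dimension $O(\log^2(1/\varepsilon))$. The plain farthest-element and Tseng iterations need $O(\varepsilon^{-2})$ calls, so their exponent is optimal. If one-way functions exist, the second problem has no polynomial-time algorithm even on an explicitly given sequence of such manifolds.

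## 1. Introduction

Let $\mathbb M$ be a Hadamard manifold. The common variational inclusion problem asks for $x^*\in\mathbb M$ with
$$0\in(\Psi_j+\varphi_j)(x^*),\qquad j=1,\dots,N,\tag{1.1}$$
where the $\Psi_j$ are monotone and Lipschitz and the $\varphi_j$ are maximal monotone. Khammahawong et al. [11] carried Tseng's forward-backward-forward method [15] to this setting for $N=1$. The paper [1], which is our starting point, treats general $N$. It computes one Tseng candidate for each $j$, keeps the farthest, and adds inertial and viscosity steps.

The inertial step is there for speed, so it is natural to ask how fast any method can be with the same information. Two features of [1] make this question precise. First, the point passed on by its parallel step is the farthest candidate alone. Second, its basic distance estimate uses monotonicity only against a solution. For a single field this is the Minty condition
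$$\langle\Psi(x),\exp_x^{-1}x^*\rangle\le0\qquad\text{for all }x\in\mathbb M.\tag{1.2}$$

In Euclidean space such information allows an exponential speed-up in $\varepsilon$. Anagnostides et al. [2] proved that (1.2) yields an algorithm polynomial in $n$ and $\log(1/\varepsilon)$.

On Hadamard manifolds, Rusciano [14] showed that polynomially many half-space cuts suffice for convex minimization if centerpoints can be computed, and he left their computation open. Criscitiello et al. [8] gave an efficient method in constant curvature and asked for one in general. For convex minimization on locally symmetric spaces, such a method was recently given in [17]. The lower bounds in [6, 7] hold in hyperbolic space itself, so they are compatible with a cost polynomial in the dimension, the radius and $\log(1/\varepsilon)$.

We show that, for our two problems, the speed-up disappears under an arbitrarily small departure from constant curvature. When the geometry is accessed through an oracle, the optimal exponent of $1/\varepsilon$ is $2$ in dimension $O(\log^2(1/\varepsilon))$ (Theorem 3.1). This holds for (1.1) with $\Psi_j=0$, unrestricted $N$ and access to the farthest resolvents only. It also holds for one Lipschitz field satisfying (1.2). Theorem 4.1 gives a conditional hardness result for the latter problem when the metric is fully known.

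Our metrics are hyperbolic outside a small *lens*, which lies in an unknown direction. The lens bends the geodesics leading to $x^*$. As a result, the apparent position of $x^*$ in one block of coordinates depends on the progress made in the preceding block. Each of $b$ advances in one block forces the next block to be solved afresh, while the length scale shrinks only by a factor of order $\sqrt b$. This gives the exponent $2$.

Revealing random directions one at a time is a standard device [5, 13]. Nested multiscale games also occur in Blanchard's lower bounds for feasibility problems with limited memory [4]. Here memory and arithmetic are unrestricted, and the nesting is enforced by the geometry.

## 2. Preliminaries

We write $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $d$ for Riemannian quantities, $\Gamma_{y,x}$ for parallel transport from $x$ to $y$, and $\log_x=\exp_x^{-1}$. The symbols $x\cdot y$, $|x|$, $\operatorname{dist}$ and $\nabla$ are Euclidean.

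We use the following standard facts; see [3, 12]. On a Hadamard manifold,
$$d^2(y,z)\ge d^2(x,y)+d^2(x,z)-2\langle\log_xy,\log_xz\rangle.\tag{2.1}$$
In particular, $\log_x$ is 1-Lipschitz and $d^2(\cdot,z)$ is strictly convex.

The resolvent of a monotone field $\varphi$ is defined by $y=J_\beta x\iff\log_yx\in\beta\varphi(y)$. It is nonexpansive. The subdifferential of a proper lower semicontinuous convex function is maximal monotone, and its resolvents are defined everywhere. Moreover,
$$d(x,J_\beta x)\ge\beta\,d(x,J_1x),\qquad0<\beta\le1.\tag{2.2}$$
Indeed, $J_1x=J_\beta x'$ for the point $x'\in[x,J_1x]$ with $d(x,x')=(1-\beta)d(x,J_1x)$, and nonexpansiveness gives (2.2).

Let $S$ be closed and convex. Outside $S$, the gradient of $d(\cdot,S)$ is the unit vector pointing away from the nearest point of $S$. On $S$, its subgradients are the normal vectors of length at most one.

Let $\mathbb B$ be the open unit ball of $\mathbb R^n$. The Klein metric
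$$g_0(u,v)=\frac{u\cdot v}{1-|x|^2}+\frac{(x\cdot u)(x\cdot v)}{(1-|x|^2)^2}\tag{2.3}$$
has curvature $-1$, and its geodesics are straight chords. Given a unit vector $k$, introduce coordinates
$$x=(\tanh t)\,k+\frac z{\cosh t},\qquad t\in\mathbb R,\quad z\perp k,\quad|z|<1.$$
Then $g_0=X^2dt^2+g_1$, where $X=(1-|z|^2)^{-1/2}$ and $g_1$ is the Klein metric in $z$.

**Lemma 2.1.** *Let $h(t,z)$ be smooth with $|h|\le\frac12$, and let $G=(1+h)^2X^2dt^2+g_1$. Then $G$ is complete, the leaves $t=\mathrm{const}$ are totally geodesic, and all sectional curvatures differ from $-1$ by at most $2\sup\|\nabla_z^2h\|_{\rm op}$. A geodesic not contained in a leaf is a graph $z(t)$ satisfying*
$$z''=(1+h)\nabla_zh+(1+h)(1+h-z\cdot\nabla_zh)\,z+\frac{h_t+2\nabla_zh\cdot z'}{1+h}\,z'.\tag{2.4}$$

*Proof.* The metric $G$ is bi-Lipschitz to $g_0$, hence complete. Put $W=(1+h)X$. The leaves are totally geodesic because $g_1$ does not depend on $t$.

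By the Gauss and Codazzi equations, each sectional curvature is a convex combination of $-1$ and a number $-\operatorname{Hess}_{g_1}W(v,v)/W$ with $g_1(v,v)=1$. The Christoffel form of $g_1$ is $v\mapsto2(\nabla\ln X\cdot v)v$, and $\operatorname{Hess}_{g_1}X=Xg_1$. Therefore
$$\operatorname{Hess}_{g_1}W=Wg_1+X\nabla_z^2h.$$
Since $|v|\le1$, the curvature bound follows.

The geodesic equations are
$$\ddot t=-\frac{W_t}W\dot t^2-2\frac{\nabla_zW\cdot\dot z}W\dot t,\qquad \ddot z+2(\nabla\ln X\cdot\dot z)\dot z=\dot t^2\,W(1-|z|^2)(I-zz^{\mathsf T})\nabla_zW.$$
If $\dot t$ vanishes once, it vanishes identically. Otherwise, substituting into $z''=(\ddot z-z'\ddot t)/\dot t^2$ gives (2.4). ∎

## 3. Main result

### 3.1. Assumption on the geometry

Fix $\delta\in(0,1)$. The manifold is $\mathbb M=(\mathbb B,G)$, where $G$ is smooth and complete, with curvature in $[-1-\delta,-1+\delta]$. Points and tangent vectors are given in the coordinates of $\mathbb B$.

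A method learns about $G$ through *geometric calls*. Such a call names a geodesic, either by two points or by a point and a velocity. It returns the whole geodesic and all derivatives of $G$ along it. This covers distances, $\exp$, $\log$, parallel transport and curvature.

### 3.2. Assumptions on the operators

**Problem A.** The fields $\varphi_1,\dots,\varphi_N$ are maximal monotone, with everywhere defined resolvents $J^i_\beta$. They have a common zero $x^*$ with $d(0,x^*)\le1$. An *operator call* at $(x,\beta)$, where $0<\beta\le1$, returns all pairs $(i,J_\beta^ix)$ for which $d(x,J^i_\beta x)$ is largest. The residual of $x$ is $\max_id(x,J_1^ix)$.

**Problem B.** The field $\Psi$ satisfies $\|\Gamma_{y,x}\Psi(x)-\Psi(y)\|\le d(x,y)$. It also satisfies (1.2) for some $x^*$ with $d(0,x^*)\le1$. An *operator call* at $x$ returns $\Psi(x)$. The residual of $x$ is $\|\Psi(x)\|$.

In both problems the goal is a point of residual at most $\varepsilon\le\frac12$. Methods may be adaptive and randomized. We count geometric and operator calls, and all other computation is free.

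### 3.3. Algorithms

Both reference iterations start at $0$. For Problem A, let $x^+$ be a farthest point among the $J_1^ix$. For Problem B, take Tseng's step
$$w=\exp_x\bigl(-\tfrac14\Psi(x)\bigr),\qquad x^+=\exp_w\bigl(\tfrac14(\Gamma_{w,x}\Psi(x)-\Psi(w))\bigr).$$

The next lemma uses known arguments: compare [16] for (i), and [2, 8] for (ii).

**Lemma 3.1.**

(i) *These iterations reach residual $\varepsilon$ within $O(\varepsilon^{-2})$ calls.*

(ii) *If $G=g_0$, both problems can be solved with $O(n^2\log(1/\varepsilon))$ calls.*

*Proof.* (i) In Problem A, monotonicity and (2.1) give
$$d^2(x^+,x^*)\le d^2(x,x^*)-d^2(x,x^+).$$

In Problem B, continuity and (1.2) give $\Psi(x^*)=0$. Suppose $d(x,x^*)\le1$, and put $p=\log_wx$ and $q=\log_wx^+$. Then $p-q=\Psi(w)/4$ and $\|q\|\le\|p\|/4$. The whole step stays within distance $2$ of $x^*$, where the Hessian of $\frac12d^2(\cdot,x^*)$ is at most $3$. Combining this with (2.1),
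$$d^2(x^+,x^*)-d^2(x,x^*)\le2\langle p-q,\log_wx^*\rangle+3\|q\|^2-\|p\|^2\le-\tfrac1{20}\|\Psi(x)\|^2.$$
Summation proves (i).

(ii) Suppose $x$ has residual greater than $\varepsilon$. We find a half-space $\{\langle v,\log_w\cdot\rangle\le0\}$ that contains $x^*$ and has distance at least $\varepsilon/6$ from $x$.

In Problem A, take a farthest resolvent $w$ and $v=\log_wx$. In Problem B, take $w=\exp_x(-\Psi(x)/2)$ and $v=\Psi(w)$. Then $\langle v,\log_wx\rangle\ge\|\Psi(x)\|^2/4$ and $\|v\|\le\frac32\|\Psi(x)\|$, which gives the required distance.

For $g_0$ these sets are Euclidean half-spaces intersected with $\mathbb B$. If $|x|\le\tanh2$, the parallel cut through $x$ retains a Euclidean ball of radius $\Omega(\varepsilon)$ about $x^*$. The ellipsoid method on $\{|x|\le\tanh2\}$ therefore stops within $O(n^2\log(1/\varepsilon))$ steps. ∎

### 3.4. The lens

Fix a small absolute constant $\theta>0$. Below, $c$ and $C$ denote positive constants depending only on $\theta$, and the constants in $O(\cdot)$ are absolute. Let $\tau>0$ be sufficiently small in terms of $\theta$, and let $\gamma>0$ be sufficiently small in terms of $\theta$ and $\delta$. For integers $b\ge2$ and $L,m\ge1$, put
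$$\rho=\sqrt b/\gamma,\qquad r_l=\tau^3\rho^{-l},$$
$$\mathbb R^n=E_0\oplus E_1\oplus\dots\oplus E_L,\qquad\dim E_0\ge m,\qquad E_l=(\mathbb R^m)^b\quad(l\ge1).$$
The component of $x$ in $E_l$ is denoted by $x_l$.

A *node* is a word $\nu$ over $\{1,\dots,b\}$ whose length $|\nu|$ is between $1$ and $L$. If $\nu=\omega i$, its *left siblings* are the nodes $\omega i'$ with $i'<i$. The *hidden data* consist of:

- a unit vector $k\in E_0$;
- for each node $\nu=\omega i$, a unit vector $e_\nu$ in the $i$th factor of $E_{|\nu|}$, called its *label*.

Each of these is a normalized sign vector, so there are finitely many choices. Labels of siblings are orthonormal. For $0\le|\omega|<L$, put $y_\omega=\sum_ie_{\omega i}$. The solution will be $x^*=(\tanh1)k$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put $\sigma(s)=3s^2(1-\chi(2s))$. For $\xi\in E_{|\nu|}$, define
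$$\chi_\nu(\xi)=\chi(P_\nu(\xi)),\qquad P_\nu(\xi)=\sigma(\xi\cdot e_\nu-2)+\sum_{\nu'}\sigma(4-\xi\cdot e_{\nu'}),$$
where $\nu'$ runs over the left siblings of $\nu$.

Thus $\chi_\nu=1$ if $\xi\cdot e_\nu\le2$ and all $\xi\cdot e_{\nu'}\ge4$. On the support of $\chi_\nu$ we have $\xi\cdot e_\nu<3<\xi\cdot e_{\nu'}$, so siblings have disjoint supports. Since $\sigma\ge0$ and $\sigma''$ is bounded, orthonormality gives $\|\nabla^2P_\nu\|_{\rm op}=O(1)$ and $|\nabla P_\nu|^2=O(P_\nu)$. Hence the first two derivatives of $\chi_\nu$ are bounded independently of $b$.

For $|\omega|=l-1$, where $1\le l\le L$, let
$$H_\omega(z)=10\,r_l\,(y_\omega\cdot z_l)\,\chi\!\left(\frac{|z_l|^2}{r_{l-1}^2}\right)\prod_{\nu}\chi_\nu\!\left(\frac{z_{|\nu|}}{r_{|\nu|}}\right).$$
The product runs over the nonempty prefixes of $\omega$. (A word counts as a prefix of itself.) Put $H=\sum_\omega H_\omega$. Choose a smooth $\kappa\ge0$, supported in $[\theta,2\theta]$, with integral one. Let $G$ be the metric of Lemma 2.1 with
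$$h(t,z)=-\kappa(t)\,\chi\bigl(|z|^2/(100\tau^2)\bigr)\,H(z).$$
The *lens* is the support of $h$.

**Lemma 3.2.** *The metric $G$ satisfies Assumption 3.1, and $d(0,x^*)\le1$. Along any geodesic segment, the Euclidean unit tangent differs from the direction of the chord by at most $C\tau^3$.*

*Proof.* Since $r_l|y_\omega|=\gamma r_{l-1}$, the product rule gives, for $i=0,1,2$,
$$|\partial_v^iH_\omega|\le O(\gamma)\,r_{l-1}^{2-i}\Bigl(|v_l|+\sum_{1\le l'<l}\rho^{\,l'-l+1}|v_{l'}|\Bigr)^i.\tag{3.1}$$
At each point, at most one word of each length contributes. Since $\rho\ge2$, Young's convolution inequality shows that the squares of the brackets have sum $O(|v|^2)$ over $l$. Therefore
$$|H|=O(\gamma\tau^6),\qquad|\nabla H|=O(\gamma\tau^3),\qquad\|\nabla^2H\|_{\rm op}=O(\gamma).$$
It follows that $\|\nabla_z^2h\|_{\rm op}\le C\gamma$, and Lemma 2.1 gives the curvature bound. Since $H(0)=0$, the straight segment from $0$ to $x^*$ has length one.

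The lens lies in $\{|x|<\frac12\}$, and $G-g_0$ has $C^1$ norm at most $C\tau^3$. So geodesics of $G$ have Euclidean curvature at most $C\tau^3$. Such a curve in $\mathbb B$ has Euclidean length at most $3$, which proves the last assertion. ∎

### 3.5. Tests

Write $\zeta_l=x_l/r_l$. Let $K\subset(\mathbb R^m)^b$ be the product of $b$ closed balls of radius $10$ about the origin. For $s\ge0$, set $Q_\emptyset(s)=\{|x|\le(2+s)\tau\}$. For a node $\nu=\omega i$ of length $l$, let $Q_\nu(s)$ consist of those $x\in Q_\omega(s)$ for which
$$\operatorname{dist}(\zeta_l,K)\le1+s,\qquad\zeta_l\cdot e_\nu\le1+s,\qquad\zeta_l\cdot e_{\nu'}\ge5-s\ \text{ for all left siblings }\nu'.$$
For words of equal length, the sets $Q_\nu(\frac12)$ are disjoint.

A *test of level $l$* consists of regions $R(s)$ and a Euclidean unit vector $u(x)\in E_l$. For $|\omega|=l-1$ we use two kinds.

- The *size test* of $\omega$ has $R(s)=\{x\in Q_\omega(s):\operatorname{dist}(\zeta_l,K)\ge1-s\}$. Its vector $u(x)$ points from $\zeta_l$ to the nearest point of $K$.
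- The *node test* of $\nu=\omega i$ has $R(s)=\{x\in Q_\omega(s):\operatorname{dist}(\zeta_l,K)\le1+s,\ \zeta_l\cdot e_\nu\le5+s\}$ and $u(x)=e_\nu$.

We order the tests recursively. The list of a word of length $L$ is empty. The list of a shorter word $\omega$ begins with its size test. Then, for $i=1,\dots,b$, it contains the list of $\omega i$ followed by the node test of $\omega i$.

Number the tests $(R_j,u_j)$, $j\ge1$, according to the list of the empty word. Let $\nu_1,\dots,\nu_T$ be the nodes in the order of their node tests, and let $j_p$ be the number of the node test of $\nu_p$. Then $b^L\le T\le2b^L$.

The next lemma shows that every test direction leads towards $x^*$.

**Lemma 3.3.** *For $|x|\le3\tau$ there are vectors $V_l\in E_l$ and numbers $c_l>0$ such that $\langle u,\log_xx^*\rangle=c_l\,u\cdot V_l$ for all $u\in E_l$. If test $j$ has level $l$ and $x\in R_j(\frac12)$, then*
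$$u_j(x)\cdot V_l\ge\max\{1,\ c|V_l|/\rho\}.$$

*Proof.* The geodesic from $x$ to $x^*$ is a graph $z(t)$ over $[t_0,1]$, with $t_0=O(\tau)$ and $z(1)=0$. By Lemma 3.2, $|z|\le5\tau$ and $|z'|=O(1)$ on $[\theta,2\theta]$. Put
$$\xi=z_l/r_l,\qquad F(t)=r_l^{-1}\nabla_{z_l}H(z(t)).$$
Then (2.4) becomes
$$\xi''=(1+\alpha_0)\xi+\alpha_1\xi'-(1+h)\kappa F,\qquad\xi(1)=0,$$
where $\alpha_0,\alpha_1$ are *scalar* functions bounded by $C\tau^3$.

For $\alpha_0=\alpha_1=0$, the homogeneous solution and the Green function are
$$\frac{\sinh(1-t)}{\sinh(1-t_0)}\,\xi(t_0),\qquad\frac{\sinh(\min(t,t')-t_0)\,\sinh(1-\max(t,t'))}{\sinh(1-t_0)}.$$
The coefficients $\alpha_i$ change these scalar kernels and their $t$-derivatives by at most $C\tau^3$. Since $\xi(t_0)=\zeta_l\cosh t_0$, we obtain
$$\xi(t)=(1+O(\theta))\zeta_l+\int O(\theta)\,\kappa F\,dt'\qquad(\theta\le t\le2\theta),\tag{3.2}$$
$$\xi'(t_0)=-(\coth1+O(\theta))\zeta_l+\int(1+O(\theta))\,\kappa F\,dt'.\tag{3.3}$$
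Every $O(\theta)$ here is a scalar.

At $t_0$, set
$$V_l=\frac1{r_l}\Bigl(x_l'+\frac{x\cdot x'}{1-|x|^2}\,x_l\Bigr),\qquad x'=\frac{dx}{dt}.$$
By (2.3), this vector has the first asserted property. Because $x_l=z_l/\cosh t$ and $|x|+|t_0|=O(\tau)$, it also has the form of the right side of (3.3).

By (3.1), we always have $|F|=O(\sqrt b)$. Terms $H_\omega$ with $|\omega|\ge l$ contribute $O(\gamma)$ to $F$, and those with $|\omega|<l-1$ contribute nothing.

We claim that if $x\in Q_\omega(\frac12)$, then the cutoffs $\chi_\nu$ of all nonempty prefixes of $\omega$ equal one along the geodesic for $t\in[\theta,2\theta]$. This is vacuous for the empty word. Assume it for a word $\omega$ of length $l-1$, and let $x\in Q_\omega(\frac12)$.

If $|\zeta_l|\le\rho/2$, then (3.2) gives $|\xi|\le\rho$. Hence $F=10y_\omega+O(\gamma)$ on $[\theta,2\theta]$. For small $\theta$ and $\gamma$ this yields
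$$V_l=-A\zeta_l+A'y_\omega+v,\qquad1.3\le A\le1.33,\quad9.9\le A'\le10.1,\quad|v|\le0.1.\tag{3.4}$$
Now suppose $x\in Q_{\omega i}(\frac12)$. Each factor of $\zeta_l$ then has norm at most $11.5$, so $|\zeta_l|\le\rho/2$. By (3.2), each number $\xi(t)\cdot e_{\omega i'}$ differs from $\zeta_l\cdot e_{\omega i'}$ by $O(\theta)\le\frac12$. Thus $\chi_{\omega i}(\xi(t))=1$, which proves the claim.

It remains to check the tests. For a node test, (3.4) gives
$$e_\nu\cdot V_l\ge-1.33\cdot5.5+9.8>1.$$
For a size test, let $S\ge1$ be the sum of the norms of the $b$ factors of $u$. Then
$$-u\cdot\zeta_l=\operatorname{dist}(\zeta_l,K)+10S,\qquad|u\cdot y_\omega|\le S.$$
If $|\zeta_l|\le\rho/2$, then (3.4) gives $u\cdot V_l\ge13S-10.1S-0.1>1$. In both of these cases, $|V_l|=O(\rho)$.

Finally, if $|\zeta_l|>\rho/2$, we use $V_l=-A\zeta_l+O(\sqrt b)$ and $\sqrt b=\gamma\rho$. They give $u\cdot V_l\ge|\zeta_l|$ and $|V_l|\le2|\zeta_l|$. ∎

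Let $x^\nu$ denote the component of $x$ in the factor that contains $e_\nu$. Call $x$ *$p$-typical* if
$$x\cdot k\le\frac\tau4|x|,\qquad|x^\nu\cdot e_\nu|\le\frac{|x^\nu|}{30}\quad\text{for every nonempty prefix $\nu$ of $\nu_p$}.$$

In the tests $j\le j_p$, labels other than $e_{\nu_1},\dots,e_{\nu_p}$ occur only in inequalities $\zeta_{|\nu|}\cdot e_\nu\le1+s$, where $\nu$ is a proper prefix of $\nu_p$. We call these the *concealed inequalities*. They involve only blocks that precede the level of the test.

**Lemma 3.4.** *Let $x$ be $p$-typical, with $|x|\le2\tau$.*

(i) *We have $x\in R_j(0)$ for some $j\le j_p$.*

(ii) *Let test $j\le j_p$ have level $l$, and suppose $|\bar x_{l'}-x_{l'}|\le r_L/10$ for $1\le l'<l$. At $\bar x$, the concealed inequalities of $R_j(s)$ follow from its other inequalities.*

*Proof.* (i) Suppose not. Let $\omega$ be a proper prefix of $\nu_p$ with $x\in Q_\omega(0)$; the empty word is one. Let $\nu=\omega i$ be the next prefix, and put $l=|\nu|$.

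The size test of $\omega$ precedes $j_p$, so $\operatorname{dist}(\zeta_l,K)<1$. The node tests of the left siblings of $\nu$ also precede $j_p$, so $\zeta_l\cdot e_{\nu'}>5$ for each of them. Typicality gives $\zeta_l\cdot e_\nu\le11/30$. Hence $x\in Q_\nu(0)$. By induction, $x\in Q_{\nu_p}(0)\subset R_{j_p}(0)$, a contradiction.

(ii) The other inequalities give $|\bar\zeta^\nu|\le11+s$. Therefore $\bar\zeta^\nu\cdot e_\nu\le(11.1+s)/30+0.1\le1+s$. ∎

### 3.6. The operators

Consider a family of instances indexed by the hidden data. We call it *resistant* if, for each $p\le T$, the following two conditions hold.

- Every $p$-typical point has residual greater than $\varepsilon$.
- At $p$-typical points, the answer to an operator call is given by a fixed rule that uses only the call and $e_{\nu_1},\dots,e_{\nu_p}$.

**Lemma 3.5.** *If $\varepsilon\le c\tau r_L/(\rho bL^{3/2})$, there is a resistant family for Problem B.*

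*Proof.* Let $[s]$ denote the truncation of $s$ to $[0,1]$. For $j\ge1$, put $\mu_j=[1-4s_j]$, where $s_j(x)$ is the least $s\ge0$ with $x\in R_j(s)$. Add a radial direction:
$$u_0(x)=-(1-|x|^2)\frac x{|x|},\qquad\mu_0(x)=\Bigl[\frac{|x|}\tau-1\Bigr]\Bigl[2-\frac{4\,x\cdot k}{\tau|x|}\Bigr],$$
with $\mu_0=0$ near the origin. Define
$$w_0=\mu_0,\qquad w_j=\max_{i\le j}\mu_i-\max_{i<j}\mu_i,\qquad U=\sum_{j\ge0}w_ju_j,\qquad\Psi=-\frac{c\,r_L}{bL}\,U.$$

*Lipschitz bound.* Each $w_j$ is $C/r_L$-Lipschitz. So is $u_j$ on $R_j(\frac12)$. Near any point, at most $1+(b+1)L$ weights are nonzero. On $\{|x|\le\frac12\}$ the Christoffel form is bounded. Outside this ball, $U=\mu_0u_0$, and $u_0$ is the hyperbolic unit radial field, whose covariant derivative is bounded there. Hence $\Psi$ is 1-Lipschitz when $c$ is small.

*Minty condition.* Lemma 3.3 handles the terms with $j\ge1$. If $\mu_0(x)>0$, then
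$$-\frac x{|x|}\cdot(x^*-x)\ge|x|-\frac\tau2\ge\frac\tau2.$$
Let $v$ be the Euclidean unit vector in the direction of $\log_xx^*$. By Lemma 3.2, $-x\cdot v\ge\tau|x|/5$. Moreover, $g_0(x,v)=x\cdot v/(1-|x|^2)^2$, and $G-g_0$ is bounded by $C\tau^3$. Thus $\langle u_0,v\rangle\ge c\tau$, and (1.2) follows.

*Resistance.* Let $x$ be $p$-typical. Then $\mu_0(x)=[|x|/\tau-1]$, which does not involve $k$. If $|x|\ge2\tau$, then $U=u_0$, and both conditions hold.

Otherwise, Lemma 3.4 shows that $\sum_jw_j=1$, that $w_j=0$ for $j>j_p$, and that the remaining weights can be computed without the concealed inequalities. This gives the required rule.

To bound the residual, pair $U$ with $v$ to get $|U|\ge c\tau w_0$. Next pair $U-w_0u_0$ with $\sum_lV_l/|V_l|$, where the sum is over the levels that occur in $U$. Lemma 3.3 gives
$$|U|\ge\frac{c(1-w_0)}{\rho\sqrt L}-w_0.$$
The two bounds together imply $\|U\|\ge c\tau/(\rho\sqrt L)$. ∎

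For Problem A we need convex functions whose slope is largest along one prescribed ray. Given a test $j$ and an *anchor* $\bar x\in R_j(\frac14)$, put
$$u=u_j(\bar x),\qquad p_i=\bar x+\frac{i\,r_L}{12}u\quad(i=1,2,3),\qquad\Sigma=\{p_1-su:s\ge0\}.$$
Define
$$f=\frac13\sum_{i=1}^3d(\cdot,[p_i,x^*]),\qquad\tilde f=\frac13\sum_{i=1}^3d(\cdot,p_i).$$
The function $f$ is convex and 1-Lipschitz, and it is minimized at $x^*$. The function $\tilde f$ does not involve $x^*$. Since $p_i\in R_j(\frac12)$ and $u_j(p_i)=u$, Lemma 3.3 gives
$$\langle u,\log_{p_i}x^*\rangle>0.\tag{3.5}$$

**Lemma 3.6.** *There is $\kappa_0\in(0,\frac12)$, independent of the hidden data, the test and the anchor, with the following property. If $|y|\le3\tau$ and $v\in T_y\mathbb M$ has $\|v\|>1-\kappa_0$, then*
$$v\in\partial f(y)\iff v\in\partial\tilde f(y)\ \text{ and }\ \operatorname{dist}(y,\Sigma)\le r_L/100.$$

*Proof.* Suppose one implication fails along a sequence with $\|v\|\to1$. Write $v=(v_1+v_2+v_3)/3$, where the $v_i$ are subgradients of the three summands of $f$ or of $\tilde f$, as appropriate.

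After passing to a subsequence, the hidden data and the test are fixed, and the anchors, the points $y$ and the vectors $v_i$ converge. In the limit, $v_1=v_2=v_3=v$ is a unit vector. For the limiting objects, put $\ell(s)=\exp_y(-sv)$.

($\Rightarrow$) The chord through the $p_i$ is a geodesic of $G$ and misses $x^*$. Hence the three segments $[p_i,x^*]$ meet one another only at $x^*$. Let $q_i$ be the projection of $y$ onto $[p_i,x^*]$. Since $d(y,p_i)<d(y,x^*)$, the $q_i$ differ from $x^*$ and are therefore distinct.

We have $q_i=\ell(s_i)$ with $s_i\ge0$. The function $D(s)=d^2(\ell(s),x^*)$ satisfies $D'(s_i)\le0$, with equality unless $q_i=p_i$. By strict convexity, $D'(s_i)<0$ for the two smaller values $s_i$. So $\ell$ passes through two of the $p_i$, and by (3.5) it runs in the direction $u$. Consequently $q_i=p_i$ for all $i$, $y\in\Sigma$, and $v=-u/\|u\|$.

Late terms of the sequence are therefore within $r_L/100$ of their rays. Their projections are the endpoints $p_i$, because orthogonality at interior projections would contradict (3.5) in the limit. For these terms $v_i\in\partial d(\cdot,p_i)(y)$, which is a contradiction.

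($\Leftarrow$) In the limit, all the $p_i$ lie on $\ell([0,\infty))$. Thus $y$ lies on their chord, outside the open segment $(p_1,p_3)$. Its distance from $\Sigma$ forces $y\in\Sigma$ and $v=-u/\|u\|$.

For late terms, (3.5) now shows that $\Gamma_{p_i,y}v_i$ lies in the normal cone of $[p_i,x^*]$ at $p_i$. Hence $v_i\in\partial d(\cdot,[p_i,x^*])(y)$, again a contradiction. ∎

**Lemma 3.7.** *If $\varepsilon\le r_L/24$, there is a resistant family for Problem A in which all fields are subdifferentials.*

*Proof.* Choose amplitudes
$$2\varepsilon\ge a_1>a_2>\dots>2\varepsilon(1-\kappa_0),$$
one for each test and one more. Fix a finite grid in $\{|x|\le3\tau\}$, independent of the hidden data. To each pair consisting of a test $j$ and a grid point $\bar x$, assign the field $a_j\partial f$ if $\bar x\in R_j(\frac14)$, and the zero field otherwise. The index set thus does not depend on the hidden data.

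The resolvent $J_1$ of $a_j\partial f$ moves its anchor by exactly $a_j$. The function $d(x,J_1x)$ is 2-Lipschitz. By (2.2), a sufficiently fine grid therefore ensures that
$$x\in R_j(0)\ \Longrightarrow\ d(x,J_\beta x)>\beta a_{j+1}\ \text{ for some field of test }j.\tag{3.6}$$

We add one more field, the normal cone of
$$S_0=\{\Phi\le\tau^2\},\qquad\Phi(x)=|x|^2-(1-\tau^2/2)\,(x\cdot k-\tau^2/4)_+^2.$$
Along a geodesic parametrized by Euclidean arclength, $\Phi''\ge\tau^2-C\tau^3>0$ almost everywhere. So $S_0$ is closed and convex. Also $\Phi(x^*)\le\tau^2$, so $x^*$ is a common zero of all the fields.

Let $x$ be $p$-typical. If $|x|\le\tau$, then $x\in S_0$. Otherwise, the radial segment from $x$ to $\tau x/|x|$ avoids the lens and meets $\partial S_0$ orthogonally. In both cases the projection of $x$ onto $S_0$ equals its radial projection onto $\{|x|\le\tau\}$.

If $|x|>2\tau$, this projection moves $x$ by more than $\tau>2\varepsilon$. It is then the only farthest resolvent, and both resistance conditions hold.

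Now let $|x|\le2\tau$. Call a field of test $j$ *active* if $d(x,J_\beta x)>(1-\kappa_0)\beta a_j$. By Lemma 3.4(i) and (3.6), the residual exceeds $\varepsilon$. For the same reason, every farthest resolvent is either the projection onto $S_0$ or belongs to an active field with $j\le j_p$.

These active fields can be listed using only $e_{\nu_1},\dots,e_{\nu_p}$. Consider all pairs $(j,\bar x)$ with $j\le j_p$ that satisfy the unconcealed inequalities of $R_j(\frac14)$. For each pair, compute in hyperbolic space the resolvent $y$ of $a_j\partial\tilde f$ at $(x,\beta)$. Keep the pair if
$$d(x,y)>(1-\kappa_0)\beta a_j\qquad\text{and}\qquad\operatorname{dist}(y,\Sigma)\le r_L/100.$$
The points $x$, $y$ and $p_i$ lie in $\{|x|\le3\tau\}$, where the two geometries agree.

For a kept pair, $x$ is within $2\varepsilon+r_L/100<r_L/10$ of $\Sigma$. Along $\Sigma$, only the block at the level of the test varies. By Lemma 3.4(ii), the anchor therefore satisfies the concealed inequalities too. By Lemma 3.6, the corresponding field is active and $y$ is its true resolvent. Conversely, Lemma 3.6 shows that every active field with $j\le j_p$ is kept.

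Comparing the kept points with the radial projection gives the required rule. ∎

### 3.7. The lower bound

**Theorem 3.1.** *Let $\delta,\eta\in(0,1)$. There are constants $C_0,\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$ and $n\ge C_0\log^2(1/\varepsilon)$.*

*Consider any randomized method for Problem A, or for Problem B, that makes at most $\varepsilon^{-2+\eta}$ geometric and operator calls. There is an instance of dimension $n$ satisfying Assumptions 3.1 and 3.2 on which the method outputs a point of residual at most $\varepsilon$ with probability at most $\varepsilon$.*

*Proof.* Fix $\theta$, $\tau$ and $\gamma$ as above. Choose $b$ so large that $b\ge\rho^{2-\eta/2}$, which is possible because $\rho=\sqrt b/\gamma$. Put
$$L=\Bigl\lfloor\frac{(1-\eta/5)\ln(1/\varepsilon)}{\ln\rho}\Bigr\rfloor.$$
Then $r_L\ge\tau^3\varepsilon^{1-\eta/5}$, so Lemmas 3.5 and 3.7 apply for small $\varepsilon$. Also
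$$\rho^{-2}\varepsilon^{-2+0.9\eta}\le T\le2\varepsilon^{-2}.$$
For small $\varepsilon$, the method therefore makes fewer than $T$ calls. We regard its output as one further operator call.

Choose all signs in the hidden data independently and uniformly, and fix the method's own random choices. Define an *ideal run* as follows. Geometric calls are answered using $g_0$. If the $p$th call is an operator call, it is answered by the $p$th rule of the resistant family, extended arbitrarily where that rule is undefined.

In the ideal run, the $p$th call depends only on $e_{\nu_1},\dots,e_{\nu_{p-1}}$. It is therefore independent of $k$ and of the labels of all prefixes of $\nu_p$. Its point, or the chord it names, lies in a plane through the origin.

By Hoeffding's inequality, except with probability at most
$$T\bigl(4e^{-m\tau^2/72}+2Le^{-m/1800}\bigr),\tag{3.7}$$
two things hold for every $p$. The projection of $k$ onto the $p$th plane has norm at most $\tau/4$. And if the $p$th call is an operator call, its point is $p$-typical.

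On this event all the named chords avoid the lens. They are then geodesics of $G$, and by uniqueness of geodesics every geometric answer is correct. The operator answers are correct by resistance. By induction, the true run equals the ideal run, so its output has residual greater than $\varepsilon$.

Taking $m$ to be a large multiple of $\ln(1/\varepsilon)$ makes (3.7) at most $\varepsilon$. The construction needs only $n\ge m(1+bL)$, and any extra coordinates go into $E_0$. Averaging over the method's random choices and the hidden data yields the asserted instance. ∎

**Corollary 3.1.** *Under Assumptions 3.1 and 3.2, neither problem can be solved with a number of calls polynomial in $n$ and $\log(1/\varepsilon)$. More precisely, there is $c_\delta>0$ such that, for all large $n$, reaching residual $e^{-c_\delta\sqrt n}$ with probability $\frac12$ on every instance requires more than $e^{c_\delta\sqrt n}$ calls.*

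*Proof.* Apply Theorem 3.1 with $\eta=\frac12$ and $c_\delta=C_0^{-1/2}$. ∎

**Remark 3.1.**

1. The instances of Problem A are instances of (1.1) with $\Psi_j=0$. For steps $\beta\le1$, no use of inertia, viscosity, memory or cutting planes can improve the exponent $2$ from farthest candidates alone.
2. In these instances $N$ is finite but very large, and methods that inspect other resolvents are not covered. The field in Problem B is not claimed to be monotone.
3. Only the curvature is controlled, and not its derivatives. The theorem makes no assertion about symmetric spaces, or about minimizing a convex function from its values and subgradients.

## 4. An explicit example

In Theorem 3.1 the metric is part of the unknown instance. We now place all the lenses in one publicly known metric.

We use the theorem that one-way functions yield pseudorandom functions [9, 10]. These are polynomial-time computable functions $F_\pi$, with keys $\pi\in\{\pm1\}^\lambda$. For a uniform key, no probabilistic polynomial-time oracle algorithm distinguishes $F_\pi$ from a random function with non-negligible advantage.

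In this section, algorithms are Turing machines. An operator call names a rational point and a number of bits, and it may return any approximation of that accuracy.

**Theorem 4.1.** *Assume that one-way functions exist, and fix $\delta\in(0,1)$. For all large $\lambda$ there are a complete smooth metric $G_\lambda$ on a ball of dimension polynomial in $\lambda$, with curvature in $[-1-\delta,-1+\delta]$, and a number $\varepsilon_\lambda=2^{-\Theta(\lambda)}$, such that:*

(i) *the coefficients of $G_\lambda$ at a rational point can be computed in time polynomial in $\lambda$, the input length and the number of requested bits;*

(ii) *no randomized algorithm running in time polynomial in $\lambda$ solves, for all large $\lambda$, every instance of Problem B on $(\mathbb B,G_\lambda)$ to residual $\varepsilon_\lambda$ with probability at least $\frac12$.*

*Proof.* Take
$$b=4,\qquad L=\lambda,\qquad\tau=1/\lambda,\qquad m=\lambda^5,\qquad E_0=(\mathbb R^m)^{2\lambda}.$$
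Choose $\theta$ and $\gamma$ rational. Build $\chi$ and $\kappa$ from $e^{-1/t}$ in the usual way, so that they are computable in polynomial time. Let $\varepsilon_\lambda$ be the bound in Lemma 3.5.

For each key $\pi$, read from distinct inputs of $F_\pi$ the signs of all labels, together with vectors $Z_1,\dots,Z_\lambda\in\{\pm1\}^m$. Put
$$k_\pi=(2m\lambda)^{-1/2}(Z_1,\pi_1Z_1,\dots,Z_\lambda,\pi_\lambda Z_\lambda).$$

If $\pi\ne\pi'$, these vectors differ in at least $m$ coordinates, so $|k_\pi-k_{\pi'}|\ge\sqrt{2/\lambda}$. The lens of $\pi$ lies within $15\tau$ of $\{sk_\pi:\theta/2\le s\le2\theta\}$. For large $\lambda$, it therefore misses the $20\tau$-neighbourhood of every other straight segment from $0$ to $k_{\pi'}$.

Let $G_\lambda$ equal the metric of Section 3.4 on each lens, and $g_0$ elsewhere. The estimates in Lemma 3.2 are pointwise, so they remain valid. The geodesics used in Lemma 3.3 meet only their own lens. Hence Lemma 3.5 gives an instance $\Psi_\pi$ on $(\mathbb B,G_\lambda)$ for each key.

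(i) Write $x_0=(v_1,v_1',\dots,v_\lambda,v_\lambda')$. In the lens of $\pi$, the vector $x/|x|$ is within $C/\lambda$ of $k_\pi$. Each factor of $k_\pi$ has norm $(2\lambda)^{-1/2}$, so $\pi_i=\operatorname{sign}(v_i\cdot v_i')$.

Thus $x$ determines the only key whose lens can contain it. For that key, $H$ is evaluated by descending the tree, since at most one child contributes at each level.

(ii) Suppose such an algorithm exists. Given oracle access to a function $F$, read the labels and the $Z_i$ from $F$ as they are needed. Run the algorithm, and answer its $p$th call by the $p$th rule of Lemma 3.5. This takes polynomial time, because $j_p\le2p+L$. Treat the output as a last call. The number of calls is less than $T$ for large $\lambda$.

Report "pseudorandom" if, for some $p$, the $p$th point violates a label condition in the definition of $p$-typical, or one of the inequalities
$$|v_i\cdot Z_i|\le\lambda|v_i|,\qquad|v_i'\cdot Z_i|\le\lambda|v_i'|.\tag{4.1}$$
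None of these checks needs the key.

If $F$ is random, the $p$th point is independent of the signs against which it is checked. By Hoeffding's inequality, a violation has negligible probability.

If $F=F_\pi$, then (4.1) implies
$$|x\cdot k_\pi|\le\lambda|x|/\sqrt m\le\tau|x|/4.$$
So all answers before the first violation are correct for $\Psi_\pi$. A run without violations is a legitimate run whose output has residual greater than $\varepsilon_\lambda$. Since the algorithm fails with probability at most $\frac12$, a violation occurs with probability at least $\frac12$. This contradicts pseudorandomness. ∎

In Theorem 4.1 the algorithm knows the formula for the metric but has no geometric oracle. We make no claim about the cost of computing $\exp$ and $\log$ for $G_\lambda$.
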